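# Exact Similarity Search in Logarithmic Dimension via Hashing and Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-sensitive hashing answers approximate nearest neighbor queries in sublinear time, but its worst-case advantage over a linear scan vanishes as the approximation factor tends to 1. We show that a tree with hashing at its nodes finds *exact* nearest neighbors polynomially faster than a scan whenever each point is described by $O(\log n)$ bits.

Fix constants $\kappa\ge2$ and $0<\delta\le1/4$. Consider any $n$ points with $d$ integer coordinates of $b$ bits each, where $db\le\kappa\ln n$. After $O(n^{1+\delta})$ preprocessing time and space, the exact Euclidean nearest neighbor of a query from the same grid is found with high probability in time $O(n^{1-\gamma})$, where $\gamma=\gamma(\kappa,\delta)>0$. Once $d$ exceeds a constant, $\gamma=\Omega(\delta^2/(\kappa\log^6(\kappa/\delta)))$. This covers the Hamming cube, and the qualitative statement also holds for $l_1$. Under the randomized Strong Exponential Time Hypothesis, no single $\gamma>0$ works for all $\kappa$.

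For real points in Euclidean space of dimension $O(\log n)$, the method solves the $(1+\epsilon)$-approximate near neighbor problem with a saving in the exponent of nearly $1/\log(1/\epsilon)$. The dimension-free hashing bounds save $O(\epsilon)$. The algorithms are Monte Carlo and use real arithmetic.

## 1 Introduction

In similarity search, a database of $n$ objects is represented by points in a $d$-dimensional space, and a query asks for the point closest to a given one. Tree indexes solve this problem when $d$ is small. Their worst-case guarantees with near-linear space have the form $n^{1-\Theta(1/d)}$ [15], which gives no polynomial saving once $d$ reaches $\log n$. A similar collapse is observed in practice [18].

The usual response is to give up exactness. Indyk and Motwani [13] introduced locality-sensitive hashing (LSH), and Gionis, Indyk and Motwani [12] used it to answer $(1+\epsilon)$-approximate queries in time $O(dn^{1/(1+\epsilon)})$. The exponent has since been improved [5, 6], but with subquadratic space these bounds remain $1-O(\epsilon)$. The difficulty is easy to see. If most of the database is only slightly farther from the query than the nearest point, then most of it collides with the query almost as often as that point does.

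The paper [12] rests on the premise that exact search is much slower than approximate search. Its own data consist of short records, with at most 64 one-byte coordinates. It ends by asking what could be gained by exploiting the structure of the data and by combining trees with hashing. We show that for short records such a combination removes the need for approximation in obtaining sublinear time.

Our results hold for fixed $\kappa\ge2$ and $0<\delta\le1/4$. They use $O(n^{1+\delta})$ space and preprocessing time, and assume nothing about the distribution of the data or the query. Write

$$\gamma(\kappa,\delta)=\frac{c_0\,\delta^2}{\kappa\ln^6(\kappa/\delta)},$$

where $c_0>0$ is a small absolute constant.

- **Exact search.** In the Hamming cube of dimension at most $\kappa\ln n$, the nearest neighbor is found with high probability in time $n^{1-\Omega(\gamma(\kappa,\delta))}$. The same holds under $l_2$ when points and queries have $d$ coordinates of $b$ bits, $db\le\kappa\ln n$, and $d$ exceeds a constant. For all $d,b$ with $db\le\kappa\ln n$, both $l_1$ and $l_2$ admit a query exponent below 1 that depends only on $\kappa$ and $\delta$.
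- **High-precision search.** For real points under $l_2$ with $d\le\kappa\ln n$, the $(1+\epsilon)$-approximate near neighbor problem for a fixed radius is solved with query time $n^{1-\Omega(\gamma(\kappa',\delta))}$, where $\kappa'=\kappa\ln(1/(\epsilon\delta))$.

To our knowledge, no earlier data structure for exact Hamming or Euclidean search achieves subquadratic space and a query exponent below 1 for every constant $\kappa$. Polynomial savings were known for large batches of Hamming queries [1, 2], and for single queries under $l_\infty$ [8].

The restriction on record length is necessary under a standard hypothesis. Suppose that one $\gamma>0$ worked for every $\kappa$. Building the structure and asking $n$ queries would then solve the bichromatic Hamming closest pair problem in time $n^{2-\Omega(1)}$, with the same exponent in every logarithmic dimension. This would refute the randomized Strong Exponential Time Hypothesis [2, 19].

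The main idea is that *when hashing fails, it exposes linear structure*. Write the problem as maximizing an inner product with the query. Hashing retains a point with probability exponentially small in the amount by which its score falls short of the maximum. If it prunes little, then many scores are pressed against the maximum, and some reweighting of the data has very small variance in the direction of the query. We show that such a reweighting can be found in a small family chosen before the query is known.

The query lies almost in the kernel of the corresponding covariance matrix. If this approximate kernel is large, a sizable part of the data is flat and can be split off during preprocessing. If it is small, the query is tightly confined, and we can prepare a subtree for such queries. Either step shrinks the geometry of the problem. Eventually all scores at a node lie in a short interval of integers, and stored moments decide the query exactly.

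Section 2 gives definitions. Section 3 describes and analyzes the data structure, and Section 4 applies it to similarity search. Section 5 discusses earlier work, and Section 6 lists open questions.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\ln^+u=\max\{0,\ln u\}$.

**Definition 1 (Exact Nearest Neighbor Search)** *Preprocess a set $P$ of $n$ points so as to return, for a query $q$, a point of $P$ at minimum distance from $q$.*

**Definition 2 ($(r,\epsilon)$-Neighbor)** *Given $r$ and $\epsilon$, preprocess $P$ so as to return a point within distance $(1+\epsilon)r$ of $q$ whenever $P$ has a point within distance $r$ of $q$.*

Both will be reduced to the following problem.

**Definition 3 ($(D,b)$-Inner Product Search)** *Let $b\ge1$. The $n$ points of $P$ and the query $y$ are vectors in $\mathbb Z^D$ of norm at most $2^b\sqrt D$. Return a point $x\in P$ of maximum* score $\langle x,y\rangle$.

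Probability guarantees hold for each fixed query. We use the real-number model customary for Gaussian hashing: arithmetic, elementary functions and random sampling have unit cost, and a symmetric $D\times D$ matrix is diagonalized in time $D^{O(1)}$. Scores and moments are integers of polylogarithmic length and are computed exactly. The notation $\tilde O$ hides powers of $\log n$. Constants in time and space bounds may depend on $\kappa,\delta,\epsilon$, and $n$ is assumed large in terms of these.

For a positive definite matrix $G$, let $\|v\|_G^2=v^TGv$. For a list $B$ of vectors, let $\operatorname{vol}_G(B)$ be the square root of its Gram determinant in this norm. The empty list has volume 1.

**Definition 4 (Widths)** *The* widths $s_1\ge\dots\ge s_D$ *of a pair $(G,N)$ of positive definite matrices are the singular values of $G^{-1/2}N^{-1/2}$. Its* excess *over $\theta>0$ is*

$$F(G,N;\theta)=\sum_i\ln^+(s_i/\theta).$$

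We will measure differences of data points with $G$, and queries with $N$. The following are standard consequences of the singular value decomposition.

**Fact 1**

(a) *$s_1$ is the least number such that $|\langle v,y\rangle|\le s_1\|v\|_G\|y\|_N$ for all $v,y$. Equivalently, it is the least such that $\|y\|_{G^{-1}}\le s_1\|y\|_N$ for all $y$.*

(b) *There is a basis $e_1,\dots,e_D$, orthonormal for $N$ and orthogonal for $G^{-1}$, with $\|e_i\|_{G^{-1}}=s_i$.*

(c) *Every list $B$ of $m$ vectors satisfies $\operatorname{vol}_{G^{-1}}(B)\le s_1\cdots s_m\operatorname{vol}_N(B)$.*

Finally, let

$$E_u(a)=\exp(\langle a,u\rangle-\|u\|^2/2).$$

This is the density of the Gaussian distribution $\mathcal N(u,I)$ relative to $\mathcal N(0,I)$. It satisfies

$$E_uE_v=e^{\langle u,v\rangle}E_{u+v}.\tag{1}$$

## 3 The Algorithm

We solve $(D,b)$-Inner Product Search when $Db\le\kappa\ln n$. The basic structure is a random tree. Given $y$ and an integer threshold $t$, it looks for a point of score at least $t$. It is guaranteed to be fast only when no score exceeds $t$. This will suffice for a binary search over $t$.

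### 3.1 A Tree of Hash Tables

The construction uses positive integers $J,\Lambda,k$ and positive reals $T,\xi$, whose values are given in Section 3.2. Put

$$\omega=e^{-6T}/8,\qquad M=\lceil\omega^{-2}\rceil,\qquad\theta_j=(1+j/J)/20.$$

A node is a tuple $(S,G,N,w,j,h)$. Here $S\subseteq P$ is nonempty, $G$ and $N$ are positive definite, and $w$ bounds their widths. The counter $j\in\{0,\dots,J\}$ records progress toward halving $w$. The counter $h$ records the number of hashing steps above the node. We maintain two invariants.

**I1** For all $x,x'\in S$ we have $\|x-x'\|_G^2\le1+j/J$. Every query visiting the node has $\|y\|_N^2\le1+j/J$.

**I2** $s_1(G,N)\le w$ and $F(G,N;\theta_jw)\le3D/2^j$.

The root has

$$S=P,\quad G=\frac{I}{4^{b+1}D},\quad N=\frac{I}{4^bD},\quad w=2\cdot4^bD,\quad j=h=0.$$

Each node fixes a reference point $z\in S$. Empty children are discarded. The first applicable case below determines the type of the node.

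**Moment leaves ($w\le k$).** Divide $S$ into groups of $\lceil\sqrt n\rceil$ points, with at most one smaller group. For each group, store its points and the sum over the group of every monomial of degree at most $2k$ in the coordinates of $x-z$.

The value of $w$ changes only when $j$ is reset, so $j=0$ at such a leaf. By the invariants, every $\langle x-z,y\rangle$ is an integer in $[-k,k]$. Let $t'=t-\langle z,y\rangle$. If $t'>k$, no point qualifies, and if $t'\le-k$, every point does. Otherwise a group contains a point of score at least $t$ exactly when

$$\sum_{x\text{ in the group}}\ \prod_{i=-k}^{t'-1}\bigl(\langle x-z,y\rangle-i\bigr)>0.\tag{2}$$

Indeed, a point of score below $t$ contributes zero, and every other point contributes a positive number. The products have degree at most $2k$, so the query can evaluate (2) from the stored moments. If it finds a positive group, it scans that group and finishes.

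**List leaves ($h=\Lambda$).** Store $S$ as a list, which the query scans.

**Grid nodes ($j=J$).** The matrix $G^{-1/2}N^{-1}G^{-1/2}$ has eigenvalues $s_i^2$. Let $\Pi$ be the orthogonal projection onto its eigenvectors with $s_i>w/5$. Tile the range of $\Pi$ by cubes of diameter $1/5$, and partition $S$ according to the cube containing $\Pi G^{1/2}(x-z)$. Each part $C$ gives a child

$$\bigl(C,\ \tfrac13G^{1/2}(I+25\Pi)G^{1/2},\ \tfrac12N,\ \tfrac12w,\ 0,\ h\bigr).$$

The query visits all these children.

**Hash nodes.** Introduce the normalized quantities

$$\hat x=\frac{G^{1/2}(x-z)}{\sqrt2},\qquad \hat y=\frac{G^{-1/2}y}{\sqrt2\,w},\qquad \tau=\frac{t-\langle z,y\rangle}{2w}.$$

The invariants give $\|\hat x\|,\|\hat y\|\le1$. The score of $x$ is at least $t$ exactly when $\langle\hat x,\hat y\rangle\ge\tau$.

A *probe* of a nonempty set $R\subseteq S$ is a vector $a\sim\mathcal N(0,I)$. It defines a probability distribution $\mu_a$ on $R$, with $\mu_a(x)$ proportional to $E_{\sqrt T\hat x}(a)$. Let $m_a$ and $\Sigma_a$ be the mean and covariance of $\hat x$ under $\mu_a$, and put

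$$K_a=D\Sigma_a+\xi^2I,\qquad C_a=\{x\in R:\|\hat x-m_a\|^2_{K_a^{-1}}\le3\}.$$

We call $C_a$ the *core* of the probe. The probe offers one way to strengthen $G$ and one way to strengthen $N$:

$$G_a=G+\frac{G^{1/2}K_a^{-1}G^{1/2}}{24J},\qquad N_a=N+\frac{G^{-1/2}K_aG^{-1/2}}{4w^2\xi^2J}.\tag{3}$$

We say that the probe

- is *heavy* if $|C_a|\ge\omega|R|$;
- is *thin* if $F(G_a,N;\theta_{j+1}w)\le3D/2^{j+1}$;
- *fits* $y$ if $\|\hat y\|_{K_a}^2\le2\xi^2$.

Figures 1 and 2 show how a hash node is built and searched. Every node uses fresh randomness.

> **Algorithm** Preprocess a Hash Node
>
> 1. Set $R\leftarrow S$.
> 2. Draw a fresh batch of $M$ probes of $R$. If some probe $a$ is heavy and thin, create the *core child* $(C_a,G_a,N,w,j+1,h)$ for one such probe, remove $C_a$ from $R$, and repeat this step. Stop if $R$ becomes empty.
> 3. For each heavy probe $a$ of the last batch, store $K_a$ and create the *copy child* $(R,G,N_a,w,j+1,h)$.
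> 4. Draw fresh $a_1,\dots,a_M\sim\mathcal N(0,I)$. Put each $x\in R$ in bucket $B_i$ independently with probability
> $$\min\{1,\ E_{\sqrt T\hat x}(a_i)/(4e^{2T})\}.$$
> Create the *bucket children* $(B_i,G,N,w,j,h+1)$.

*Figure 1: Construction of a hash node.*

> **Algorithm** Query a Hash Node
>
> 1. Visit every core child.
> 2. If a stored probe fits $y$, visit the copy child of one such probe.
> 3. Otherwise, visit each bucket child $B_i$ independently with probability
> $$\min\{1,\ 8e^{(2-\tau)T}E_{\sqrt T\hat y}(a_i)/M\}.$$

*Figure 2: Search at a hash node.*

### 3.2 Analysis of the Tree

**Theorem 1** *Fix $\kappa\ge2$ and $0<\delta\le1/4$. There is a constant $D_0=D_0(\kappa,\delta)$ such that, if $D\ge D_0$ and $Db\le\kappa\ln n$, then $(D,b)$-Inner Product Search can be solved with $O(n^{1+\delta})$ space and preprocessing time and $O(n^{1-\gamma(\kappa,\delta)})$ query time. Each query is answered exactly with probability at least $1-1/n$.*

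**Remark 1** If $D<D_0$ and $b$ is constant, we can pad the vectors with zeros. If $D<D_0$ and $b$ is unbounded, partition trees [15] and a binary search over the score give near-linear preprocessing and query time $\tilde O(n^{1-1/D})$. Thus $Db\le\kappa\ln n$ alone guarantees a query exponent below 1 that depends only on $\kappa$ and $\delta$.

We first fix the parameters. Let $\lambda_0=\ln(\kappa/\delta)$ and $A=C_0(\kappa/\delta)\lambda_0^2$, where $C_0$ is a large absolute constant. Set

$$T=\frac DA,\qquad J=\lceil\log_25A\rceil,\qquad\xi=\frac1{4000J^2},$$

$$\Lambda=\Bigl\lfloor\frac{\delta\ln n}{100T}\Bigr\rfloor,\qquad k=\Bigl\lfloor\frac{\delta^2\ln n}{128\kappa}\Bigr\rfloor,\qquad\ell=\frac{\xi^2T^2}{8D}.$$

Take $D_0=80A^2/\xi^2$, so that $10\le\ell\le T$.

The number $H$ of halvings needed to bring $w$ down to $k$ is at most $2b+O(\lambda_0)$. Hence $H(J+1)=O(b\lambda_0^2\ln C_0)$. On the other hand, $Db\le\kappa\ln n$ gives $\Lambda\ge\lfloor C_0\lambda_0^2b/100\rfloor$. We choose $C_0$ so that $\Lambda\ge\max\{1,H(J+1)\}$. A path then has at most $\Lambda$ bucket edges and at most $\Lambda$ other edges, so the tree has depth at most $2\Lambda$.

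The first fact describes the hashing step.

**Fact 2** *Suppose that Step 3 of Figure 2 is executed, and let $X$ be the number of visited buckets containing a given $x\in R$. Then*

$$\mathbb EX\le2e^{T(\langle\hat x,\hat y\rangle-\tau)}.$$

*If $\langle\hat x,\hat y\rangle\ge\tau$, then $\Pr[X\ge1]\ge1/2$.*

**Proof:** Whether the step is executed does not depend on $a_1,\dots,a_M$. Let $u=\sqrt T\hat x$ and $v=\sqrt T\hat y$. The first claim follows by dropping both truncations at 1 and using (1).

For the second claim, the visiting probabilities decrease with $\tau$, so we may assume that $\tau=\langle\hat x,\hat y\rangle\ge-1$. Consider the event that $E_u(a)$ and $E_v(a)$ are both at most $4e^{2T}$. On this event neither probability is truncated, since $M\ge32e^{5T}$.

Under $a\sim\mathcal N(u+v,I)$, the means of $E_u(a)$ and $E_v(a)$ are $e^{\langle u,u+v\rangle}$ and $e^{\langle v,u+v\rangle}$. Both are at most $e^{2T}$, so by Markov's inequality the event has probability at least $1/2$ under this distribution. By (1), a given bucket contains $x$ and is visited with probability at least $(2/M)\cdot(1/2)$. The $M$ buckets are independent, so $\Pr[X\ge1]\ge1-1/e$. □

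The next fact is the central one. If hashing would prune little, a random probe has a substantial chance of fitting the query.

**Fact 3** *Let $R\subseteq S$ be nonempty. Suppose that $\langle\hat x,\hat y\rangle\le\tau$ for all $x\in R$, and that*

$$Z(R):=\frac1{|R|}\sum_{x\in R}e^{T(\langle\hat x,\hat y\rangle-\tau)}\ge e^{-\ell}.$$

*Then a probe of $R$ is heavy and fits $y$ with probability at least $\omega$.*

**Proof:** Write $f(x)=\langle\hat x,\hat y\rangle-\tau\le0$, and let

$$\varphi(\lambda)=\ln\Bigl(\frac1{|R|}\sum_{x\in R}e^{\lambda f(x)}\Bigr).$$

Then $\varphi(0)=0$, $\varphi'\le0$ and $\varphi(T)\ge-\ell$. Therefore

$$\int_0^T\lambda\varphi''(\lambda)\,d\lambda=T\varphi'(T)-\varphi(T)\le\ell.$$

So some $\lambda\in[0,T]$ has $\varphi''(\lambda)\le2\ell/T^2=\xi^2/(4D)$. Let $\nu$ be the distribution on $R$ proportional to $e^{\lambda f}$. The variance of $f$ under $\nu$ is $\varphi''(\lambda)$. The density of $\nu$ relative to the uniform distribution is at most $e^\ell$.

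Put $u=\sqrt T\hat x$ and $v=\lambda\hat y/\sqrt T$. We compare two distributions on pairs $(x,a)$.

- Under $\mathcal P_0$, the point $x$ is uniform in $R$ and $a\sim\mathcal N(0,I)$ is independent of it.
- Under $\mathcal P_1$, we draw $x\sim\nu$ and then $a\sim\mathcal N(u+v,I)$.

Since $\langle u,v\rangle=\lambda\langle\hat x,\hat y\rangle$, identity (1) shows that the density of $\mathcal P_1$ relative to $\mathcal P_0$ is proportional to $E_u(a)E_v(a)$. The second factor does not involve $x$. Hence, under $\mathcal P_1$, the conditional distribution of $x$ given $a$ is exactly $\mu_a$.

By the law of total variance, $\hat y^T\Sigma_a\hat y$ has mean at most $\xi^2/(4D)$ under $\mathcal P_1$. With probability at least $3/4$ it is at most $\xi^2/D$, and then $a$ fits $y$.

For every $a$, the mean of $\|\hat x-m_a\|^2_{K_a^{-1}}$ under $\mu_a$ is $\operatorname{tr}(K_a^{-1}\Sigma_a)\le1$. Thus $\mu_a(C_a)\ge2/3$. It follows that the event

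$$\mathcal E=\{a\text{ fits }y\text{ and }x\in C_a\}$$

has $\mathcal P_1(\mathcal E)\ge1/2$.

By the chain rule, the relative entropy of $\mathcal P_1$ with respect to $\mathcal P_0$ is at most

$$\ell+\max_x\|u+v\|^2/2\le\ell+2T\le3T.$$

By the data processing inequality, it is at least $\mathcal P_1(\mathcal E)\ln(1/\mathcal P_0(\mathcal E))-\ln2$. Therefore $\mathcal P_0(\mathcal E)\ge e^{-6T}/4=2\omega$. Probes that are not heavy contribute at most $\omega$ to $\mathcal P_0(\mathcal E)$, and the claim follows. □

We next show that every probe makes progress, either on the side of the data or on the side of the query.

**Fact 4** *Let $G\preceq G'$ and $N\preceq N'$ be positive definite, with $s_1(G,N)\le w$ and $s_1(G',N')\le\eta w$. Let $\theta'>0$ and $0<\theta\le\theta'-\eta/\theta'$. Then*

$$F(G',N;\theta'w)+F(G,N';\theta'w)\le F(G,N;\theta w).$$

**Proof:** By scaling, assume that $w=1$. Write $U=G^{-1}$ and $U'=G'^{-1}$, so that $U'\preceq U$. From the basis in Fact 1(b) for $(G',N)$, take the list $B_1$ of the $k_1$ vectors whose widths exceed $\theta'$. Define $B_2$ and $k_2$ in the same way for $(G,N')$.

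Take $v_1$ in the span of $B_1$, and let $v_2$ be its $U$-orthogonal projection onto the span of $B_2$. Then

$$\|v_2\|_{U'}\le\eta\|v_2\|_{N'}\le\frac\eta{\theta'}\|v_2\|_U\le\frac\eta{\theta'}\|v_1\|_U\le\frac\eta{\theta'}\|v_1\|_N\le\frac\eta{\theta'^2}\|v_1\|_{U'}.$$

Consequently

$$\|v_1-v_2\|_U\ge\|v_1-v_2\|_{U'}\ge(\theta/\theta')\|v_1\|_{U'}.$$

Let $B$ be the concatenation of $B_1$ and $B_2$. Its $U$-volume is $\operatorname{vol}_U(B_2)$ times the $U$-volume of the image of $B_1$ under the linear map $v_1\mapsto v_1-v_2$. Hence

$$\operatorname{vol}_U(B)\ge(\theta/\theta')^{k_1}\operatorname{vol}_{U'}(B_1)\operatorname{vol}_U(B_2)\ge\theta^{k_1+k_2}e^{F(G',N;\theta')+F(G,N';\theta')}.$$

Every vector in $B$ has $N$-norm at most 1, so $\operatorname{vol}_N(B)\le1$. Fact 1(c) for $(G,N)$ now gives

$$\operatorname{vol}_U(B)\le s_1\cdots s_{k_1+k_2}\le\theta^{k_1+k_2}e^{F(G,N;\theta)}.$$

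Comparing the two bounds proves the claim. □

**Fact 5** *Invariants I1 and I2 hold at every node. A grid node has at most $e^{4T}$ children.*

**Proof:** When $j=0$, the second part of I2 follows from the first, because $\ln20<3$. Thus the root satisfies both invariants. Bucket children inherit them.

Consider a core or copy child. Two points of $C_a$ satisfy $\|\hat x-\hat x'\|^2_{K_a^{-1}}\le12$. So replacing $G$ by $G_a$ adds at most $1/J$ to their squared distance. If $a$ fits $y$, replacing $N$ by $N_a$ adds at most $1/J$ to $\|y\|_N^2$. This proves I1.

Increasing $G$ or $N$ cannot increase $s_1$. A core child satisfies the excess bound by the definition of thinness. For a copy child, apply the Cauchy–Schwarz inequality to the added terms in (3):

$$\langle v,y\rangle^2\le\|G^{1/2}v\|^2_{K_a^{-1}}\,\|G^{-1/2}y\|^2_{K_a}\le96w^2\xi^2J^2\|v\|_{G_a}^2\|y\|_{N_a}^2.$$

Thus $s_1(G_a,N_a)\le\eta w$ with $\eta=10\xi J=1/(400J)$. Since $\theta_{j+1}-\eta/\theta_{j+1}\ge\theta_j$, Fact 4 gives

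$$F(G_a,N;\theta_{j+1}w)+F(G,N_a;\theta_{j+1}w)\le3D/2^j.$$

The probe of a copy child is not thin. The first term therefore exceeds $3D/2^{j+1}$, so the second is smaller than $3D/2^{j+1}$. This proves I2.

Now consider a grid node, and let $m$ be the rank of $\Pi$. Each width above $w/5$ contributes at least $\ln2$ to the excess over $\theta_Jw=w/10$. Hence $m\le5D/2^J\le T$. The occupied cubes lie in an $m$-dimensional ball of radius $\sqrt2+1/5$. Comparing volumes, their number is at most

$$\bigl(5\sqrt{2\pi e}\,(\sqrt2+1/5)\bigr)^m\le e^{4T}.$$

Within one part, squared distances in the new data norm are at most $(2+1)/3=1$. The squared norm of the query in $N/2$ is also at most 1. Inserting $I+25\Pi$ divides each width above $w/5$ by $\sqrt{26}$ and leaves the others unchanged. The factors $1/3$ and $1/2$ then multiply all widths by $\sqrt6$. The new widths are at most $\sqrt6\,w/5<w/2$, as required. □

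**Fact 6** *A tree is built in $\tilde O(n^{1+0.51\delta})$ time and space. Apart from scanning list leaves, a search in it takes time $\tilde O(n^{1/2+0.51\delta})$.*

**Proof:** At a hash node, let $R_1=S,R_2,\dots$ be the successive values of $R$. Only heavy cores are removed, so

$$|R_i|\le(1-\omega)^{i-1}|S|.\tag{4}$$

The sizes of the children sum to at most $2M|S|$. By (4), the square roots of their sizes sum to at most $(2/\omega+2M)\sqrt{|S|}$. Both factors are at most $3M\le e^{13T}$. By Fact 5, the factor $e^{13T}$ also suffices at grid nodes.

The depth is at most $2\Lambda$, and $e^{26T\Lambda}\le n^{0.26\delta}$. Summing over all nodes gives

$$\sum|S|=\tilde O(n^{1+0.26\delta}),\qquad\sum\sqrt{|S|}=\tilde O(n^{1/2+0.26\delta}).\tag{5}$$

The second sum also bounds the number of nodes and, up to a constant factor, the number of groups in moment leaves.

By (4), building a hash node takes time $\tilde O(M|S|/\omega)$, and $M/\omega\le e^{20T}\le n^{\delta/5}$. The number of moments per group is

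$$\binom{D+2k}{2k}=\sum_i\binom Di\binom{2k}i\le\sum_i\frac{(2kD)^i}{(i!)^2}\le e^{2\sqrt{2kD}}\le n^{\delta/4}.$$

So every node is built in time $\tilde O(n^{\delta/4}|S|)$. A search spends $\tilde O(n^{\delta/4})$ per node and per group, and scans at most one group. Both claims follow from (5). □

**Proof of Theorem 1:** Fix $y$, and let $t^*$ be its maximum score. We claim that a search with threshold $t$ has two properties.

**P1** If $t\le t^*$, it finds a point of score at least $t$ with probability at least $2^{-\Lambda}$.

**P2** If $t\ge t^*$, the expected total size of the list leaves it visits is at most $2n(16e^{-\ell})^\Lambda$.

For P1, follow a point of score $t^*$ down the tree. It always belongs to a visited child, except possibly when it must pass through a hashing step. There are at most $\Lambda$ such steps, and by Fact 2 it survives each with conditional probability at least $1/2$. Both kinds of leaves answer correctly.

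For P2, we may assume that the search does not stop early. Condition on visiting a hash node with set $S$. We bound the expected total size of its visited buckets.

If the loop in Figure 1 ends with $R_i$ and the query uses the buckets, this expectation is at most $2Z(R_i)|R_i|$ by Fact 2. Also $Z(R_i)\le1$, since $t\ge t^*$. The outcomes in which the final set has $Z(R_i)<e^{-\ell}$ therefore contribute at most $2e^{-\ell}|S|$.

Suppose instead that the loop reaches a set $R_i$ with $Z(R_i)\ge e^{-\ell}$. For the loop to end there and the query to use the buckets, batch $i$ must contain no heavy probe that fits $y$. Conditioned on the earlier batches, Fact 3 bounds the probability of this by

$$(1-\omega)^M\le e^{-1/\omega}\le\omega^2.$$

Summing over $i$ with (4), these outcomes contribute at most $2\omega|S|\le2e^{-\ell}|S|$. The visited buckets thus have expected total size at most $4e^{-\ell}|S|$.

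Give a node the weight $|S|(e^\ell/4)^h$. The visited bucket children of a node have expected total weight at most the weight of that node. Its other visited children hold disjoint subsets of $S$ and have the same $h$. So the expected total weight of visited nodes at most doubles from one depth to the next. Summed over all depths, it is at most $2\cdot4^\Lambda n$. List leaves have $h=\Lambda$, which proves P2.

Now form a *forest* of $2^{\Lambda+2}$ independent trees, and put

$$\gamma=\frac{\xi^2\delta}{6400A}=\Omega\Bigl(\frac{\delta^2}{\kappa\ln^6(\kappa/\delta)}\Bigr).$$

Since $T\Lambda\ge\delta\ln n/200$, we have $\ell\Lambda/2\ge2\gamma\ln n$. When $t\ge t^*$, the expected number of list entries scanned in the forest is therefore at most

$$8n(32e^{-\ell})^\Lambda\le8ne^{-\ell\Lambda/2}\le8n^{1-2\gamma}.$$

We abort the search after $80n^{1-2\gamma}$ list entries. The forest answers *yes* if it finds a point or aborts, and *no* otherwise. By P1 and Markov's inequality:

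- if $t\le t^*$, it answers yes with probability at least $1-e^{-4}>0.9$;
- if $t>t^*$, it answers no with probability at least $0.9$;
- if $t=t^*$, it returns a point of maximum score with probability at least $0.8$.

Build $O(\log n)$ independent forests and take majority votes. Since $|t^*|\le4^bD$, binary search finds $t^*$ in $O(\log n)$ steps. The thresholds on the correct search path depend only on $P$ and $y$, so a union bound over them applies. One more search, at $t^*$, retrieves the point. The total failure probability can be made at most $1/n$.

Finally, $2^\Lambda\le n^{\delta/1000}$. By Fact 6, preprocessing takes $O(n^{1+\delta})$ time and space. A query takes time

$$\tilde O(n^{1-2\gamma})+O(n^{2/3})=O(n^{1-\gamma}).$$

The theorem follows for a small enough $c_0$. □

**Remark 2** The dominant part of a query is a sequential scan of lists. If the lists are stored contiguously on a disk with $B$ points per block, a query reads $O(n^{1-\gamma}/B+n^{2/3})$ blocks.

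## 4 Applications to Similarity Search

### 4.1 Exact Nearest Neighbors

**Theorem 2** *Fix $\kappa\ge2$ and $0<\delta\le1/4$. Let the $n$ data points and the query lie in $\{0,\dots,2^b-1\}^d$, with $db\le\kappa\ln n$. Under $l_1$ or $l_2$, Exact Nearest Neighbor Search can be solved with $O(n^{1+\delta})$ space and preprocessing time, error probability at most $1/n$, and query time $O(n^{1-\gamma})$, where $\gamma>0$ depends only on $\kappa$ and $\delta$.*

*For the Hamming cube, and for $l_2$ when $d$ exceeds a constant depending on $\kappa$ and $\delta$, one can take $\gamma=\gamma(4\kappa,\delta)$.*

**Proof:** For $l_2$, map a point $p$ and a query $q$ to

$$x=(p_1,\dots,p_d,p_1^2,\dots,p_d^2),\qquad y=(2q_1,\dots,2q_d,-1,\dots,-1).$$

Then $\langle x,y\rangle=\|q\|^2-\|p-q\|^2$. This is an instance of $(2d,2b)$-Inner Product Search, so Theorem 1 and Remark 1 apply. The Hamming cube is the case $b=1$.

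For $l_1$, choose a constant $b_0$ such that $\kappa\ln(2b+2)/b\le\delta/2$ for all $b\ge b_0$. If $b<b_0$, write each coordinate in unary, as in [12]. This is an isometric embedding into a Hamming cube of dimension at most $2^{b_0}\kappa\ln n$.

If $b\ge b_0$, a standard range tree suffices. For every nonempty product of dyadic intervals and every $\sigma\in\{-1,1\}^d$, store the point of the box minimizing $\langle\sigma,p\rangle$. Each point is considered $(2b+2)^d\le n^{\delta/2}$ times.

Given $q$, partition axis $i$ into $\{q_i\}$ and $b$ dyadic intervals, each lying on one side of $q_i$. On each of the $(b+1)^d\le n^{\delta/2}$ resulting boxes, the distance to $q$ has the form $\langle\sigma,p-q\rangle$. One lookup per box finds the nearest neighbor. □

Negating $y$ gives the same $l_2$ and Hamming bounds for the exact farthest neighbor.

### 4.2 Approximate Search with Small Error

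For real coordinates, the accuracy $\epsilon$ determines how many bits are needed. It therefore enters the exponent only through its logarithm.

**Theorem 3** *Fix $\kappa\ge2$, $0<\delta\le1/4$ and $0<\epsilon\le1$, and let $\kappa'=\kappa\ln(1/(\epsilon\delta))$. For any $n$ points in $\mathbb R^d$ with $d\le\kappa\ln n$, the Euclidean $(r,\epsilon)$-Neighbor problem can be solved with $O(n^{1+\delta})$ space and preprocessing time, query time $O(n^{1-\Omega(\gamma(\kappa',\delta))})$, and success probability $1-o(1)$.*

**Proof:** Scale so that $r=1$. We use two structures, one for sparse neighborhoods and one for dense ones. The query returns the closest candidate that either finds.

The first is ordinary LSH. For large $c$, the hash functions of [10] give collision probability $1-O(1/c)$ within distance 1, and at most an absolute constant less than 1 beyond distance $c$. For a suitable $c=O(1/\delta)$, concatenation gives $\tilde O(n^{\delta/8})$ tables with two properties. A fixed point within distance 1 of $q$ collides with it in some table with high probability. In each table, the expected number of collisions with points beyond distance $c$ is at most 1.

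The query scans at most $2n^{1-\delta/4}$ entries of each of its buckets, in total time $\tilde O(n^{1-\delta/8})$. If at most $n^{1-\delta/4}$ points lie within distance $c$ of $q$, then with probability $1-o(1)$ no bucket is truncated and the near neighbor is found.

For the second structure, sample $\lceil n^{\delta/2}\rceil$ data points as centers. Assign each point lying within distance $c+1$ of a center to one such center, forming disjoint clusters. If more than $n^{1-\delta/4}$ points lie within distance $c$ of $q$, then with high probability one of them is a center. In that case the near neighbor is assigned to a cluster, whose center is within distance $c+2$ of $q$. The query searches all clusters with centers this close.

Clusters with fewer than $\sqrt n$ points are scanned, at a total cost of $\tilde O(n^{(1+\delta)/2})$. In a larger cluster, move the origin to the center and put

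$$x=(p,\|p\|^2),\qquad y=(2q,-1).$$

Pad these vectors with zeros to dimension $D=\lfloor\kappa\ln n\rfloor+1$. Their norms are at most some $W=O(c^2)$, with $W\ge1$. Multiply them by $(2W/\epsilon)\sqrt D$ and round the coordinates to the nearest integers.

Rounding moves a vector by at most $\sqrt D/2$. In the original scale it therefore changes each inner product by at most $\epsilon$. The rounded vectors have norm at most $2^b\sqrt D$ with $b=O(\ln(1/(\epsilon\delta)))$. If the cluster contains a near neighbor, a point maximizing the rounded score has squared distance at most $1+2\epsilon\le(1+\epsilon)^2$ from $q$.

For a cluster of size $m\ge\sqrt n$ we have $Db=O(\kappa'\ln m)$. Theorem 1 gives query time $O(m^{1-\gamma})\le O(mn^{-\gamma/2})$ with $\gamma=\Omega(\gamma(\kappa',\delta))$. Summing over the disjoint clusters gives query time $O(n^{1-\gamma/2})$ and preprocessing time $O(n^{1+\delta})$. □

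## 5 Previous Work

For approximate search, see the survey [3]. Data-dependent hashing achieves the balanced Hamming exponent $1/(1+2\epsilon)$ [6], and [5] gives a time–space trade-off that is optimal in a natural hashing model. These bounds hold in every dimension, and our results do not improve them for fixed $\epsilon$ and $d\gg\log n$. The gain in Theorem 3 is in the dependence on $\epsilon$ when $d=O(\log n)$.

For exact Hamming search in dimension $\kappa\log n$, Alman and Williams [2] answer a batch of $n$ queries in time $n^{2-1/O(\kappa\log^2\kappa)}$. Alman, Chan and Williams [1] improve the saving in the exponent to $1/\sqrt\kappa$, up to logarithmic factors. Both use fast matrix multiplication across the batch.

For single queries, the closest result is due to Chan [8]. He solves orthogonal range searching and exact $l_\infty$ search with space $O(n^{1+\delta})$ and query time $n^{1-1/O(\kappa\log\kappa)}$. Andoni, Jiang and Weinstein [4] obtain a similar bound for partial match with $\kappa\log n$ wildcards. In those problems one coordinate can disqualify a point, whereas a Hamming or Euclidean distance depends on a sum over all coordinates. Partial match in dimension $\kappa\log n$ is a special case of Definition 3. For fixed $\delta$, Theorem 1 matches Chan's dependence on $\kappa$ up to logarithmic factors.

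Several ingredients come from earlier work.

- The buckets of Fact 2 are a randomized form of the locality-sensitive filters in [5, 7, 9].
- Removing structured subsets before hashing follows the pattern of Andoni and Razenshteyn [6]. Their subsets lie in small balls, and ours lie in flat ellipsoids.
- The distributions $\mu_a$ are the Gaussian reweightings familiar from Eldan's stochastic localization [11].
- Fact 4 is an approximate analogue of the rank-halving step of Nisan and Wigderson [16].
- Finding large, nearly constant submatrices of a low-rank matrix is the theme of Lovett's work on the log-rank conjecture [14], and of Rothvoss's Gaussian proof of that result [17].
- The moment leaves are an elementary use of the polynomial method, which was applied to batch nearest neighbors in [2].

## 6 Conclusions

We have shown that exact nearest neighbors under $l_1$ and $l_2$ can be found, with high probability, in polynomially sublinear time and $n^{1+\delta}$ space whenever points and queries have $O(\log n)$ bits. The index prunes by hashing where it can. Where it cannot, it uses the resulting covariance information to simplify the search.

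The result is asymptotic. Our constants are far too weak for practical use, and we have made no experiments. It would be interesting to learn whether covariance probes help on real data with more aggressive parameters.

The main theoretical question is the dependence on $\kappa$. Our saving for a single Hamming query is about $1/\kappa$, while about $1/\sqrt\kappa$ is possible for large batches [1]. We also leave open whether the structure can be made deterministic, and whether its space can be reduced to $n^{1+o(1)}$ while keeping a fixed polynomial saving.
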